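# A short proof of a Lax-Oleinik-type formula for optimal control problems with quadratic state cost and box-constrained velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Darbon and Meng found a Lax-Oleinik-type formula for optimal control problems in which the running cost is a positive definite quadratic function of the state and, in coordinates that make this cost isotropic, the velocity lies in a box containing the origin in its interior. For real-valued lower semicontinuous initial costs, the formula gives the optimal value and the optimal trajectories. For continuous initial costs, it gives the unique continuous viscosity solution of the associated Hamilton-Jacobi equation. We give a short, self-contained proof of both statements. The optimal trajectory between two points is the pointwise projection of the origin onto the set of reachable positions, which removes all case distinctions. Its cost is given by one twice continuously differentiable expression, which can serve as a test function. Uniqueness of the viscosity solution then follows from a logarithmic barrier, with no doubling of variables and no appeal to a general comparison theorem.

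## 1 Introduction

Optimal control problems with speed limits are a basic model in trajectory planning and robotics. With terminal position $x\in\mathbb R^n$ and time horizon $t>0$, such a problem takes the form

$$
V(x,t)=\min\left\{\int_0^t \ell(z(s))\,ds+\Phi(z(0)) \;:\; z(t)=x,\ \ \dot z(s)\in A \text{ for a.e. } s\right\},
$$

where $\ell$ is the running cost, $\Phi$ is the initial cost, and $A$ is a compact convex set of velocities. The associated Hamilton-Jacobi partial differential equation (HJ PDE) is

$$
\frac{\partial V}{\partial t}+\max_{v\in A}\langle v,\nabla_x V\rangle-\ell(x)=0,\qquad V(\cdot,0)=\Phi ,
$$

understood in the viscosity sense [1, 4, 5].

When the Hamiltonian does not depend on the state, the classical Hopf and Lax-Oleinik formulas turn the evaluation of $V(x,t)$ into a finite-dimensional optimization problem, which can be solved without a grid [7]. State dependence is harder, and general methods integrate characteristics [3, 12] or optimize over controls [8]. Chen, Darbon and Meng [2] identified a state-dependent class with an explicit formula. In this class $\ell(x)=\frac12\|P^T(x-v_0)\|^2$ for an invertible matrix $P$, and $P^TA$ is a box with the origin in its interior. Their main result consists of the two propositions of [2, Section 2.3], which we restate as Theorem 1.

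The proof in [2] is, to our knowledge, the only published one. It defines the one-dimensional trajectory separately on three regions and extends it by reflection. On each region it checks optimality and then computes the cost. For the HJ PDE, it verifies the hypotheses of [1, Theorem III.3.17], a general result that rests on dynamic programming and on a comparison theorem proved by doubling of variables.

In this paper, we prove the same theorem under the same hypotheses from two elementary lemmas. Lemma 1 treats all endpoints at once and expresses the optimal cost between them by a single $C^2$ formula. Lemma 2 is a minimum principle on a cone. Because the cost is differentiable, it can be added to a viscosity supersolution, and Lemma 2 applied to the sum yields exactly the Lax-Oleinik-type formula as a lower bound. The same lemma, applied on thin cones along an optimal trajectory, gives the upper bound for subsolutions. From the theory of viscosity solutions we use only the definition.

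Several ingredients have earlier sources. The formula, the idea of comparing trajectories pointwise, and the linear change of variables are from [2], and [2, Appendix B.2] records a four-branch max/min expression for the trajectory for use in computations. Optimality of the feasible path nearest to a preferred state is the "most rapid approach" principle of Spence and Starrett [11] and Sethi [10]. Our two envelopes are asymmetric versions of McShane's extremal Lipschitz extensions [9]. Lemma 2 is a special case of the cone-of-dependence principle [1, 5], for which we give a direct proof. The verification that a value function is a viscosity solution is the usual dynamic programming argument [1]. Dal Maso and Frankowska [6] also compare subsolutions and supersolutions separately with the value function, using viability theory. None of these results is assumed below.

The paper is organized as follows. Section 2 contains the whole proof: Section 2.1 treats one dimension, Section 2.2 the separable problem, and Section 2.3 the general problem. Section 3 derives two facts needed by the algorithms of [2], and Section 4 concludes. The Appendix checks that our formulas agree with the piecewise formulas of [2].

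## 2 Analytical solutions

Fix $v_0\in\mathbb R^n$, positive numbers $a_i,b_i$ for $1\le i\le n$, and an invertible $n\times n$ matrix $P$. Put

$$
M=PP^T,\qquad \|x\|_M^2=\langle x,Mx\rangle=\|P^Tx\|^2,\qquad C=\prod_{i=1}^n[-b_i,a_i].
$$

Given a lower semicontinuous function $\Phi\colon\mathbb R^n\to\mathbb R$, we consider the problem

$$
\min\left\{\int_0^t \tfrac12\|z(s)-v_0\|_M^2\,ds+\Phi(z(0)) \;:\; z(t)=x,\ \ P^T\dot z(s)\in C\text{ for a.e. } s\right\} \tag{1}
$$

over Lipschitz trajectories $z\colon[0,t]\to\mathbb R^n$. The corresponding HJ PDE is

$$
\begin{cases}
\dfrac{\partial V}{\partial t}+K(\nabla_xV)-\dfrac12\|x-v_0\|_M^2=0, & x\in\mathbb R^n,\ t>0,\\[2mm]
V(x,0)=\Phi(x), & x\in\mathbb R^n,
\end{cases} \tag{2}
$$

where $K$ is specified in Theorem 1.

Let $W$ be continuous on $\mathbb R^n\times[0,\infty)$ with $W(\cdot,0)=\Phi$. It is a *subsolution* of (2) if, whenever $W-\varphi$ has a local maximum at a point with $t>0$ and $\varphi$ is $C^1$ near that point, the left-hand side of the equation evaluated on $\varphi$ is $\le0$ there. It is a *supersolution* if the same holds with "minimum" and "$\ge 0$". It is a *viscosity solution* if it is both.

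We write $r_+=\max\{r,0\}$ and $r_-=\max\{-r,0\}$, and $r_\pm^k$ means $(r_\pm)^k$.

### 2.1 One-dimensional case

Let $a,b>0$ and $t\ge0$, and let $u,x\in\mathbb R$ satisfy $-bt\le x-u\le at$. We first fix both endpoints and solve

$$
\min\left\{\int_0^t\tfrac12z(s)^2\,ds \;:\; z(0)=u,\ \ z(t)=x,\ \ \dot z(s)\in[-b,a]\text{ for a.e. } s\right\}. \tag{3}
$$

For $s\in[0,t]$, define the envelopes

$$
L(s)=\max\{u-bs,\ x-a(t-s)\},\qquad U(s)=\min\{u+as,\ x+b(t-s)\},
$$

and the trajectory

$$
\gamma(s;x,t,u,a,b)=\max\{L(s),\ \min\{0,U(s)\}\}. \tag{4}
$$

Define also

$$
m=\frac{au+bx-abt}{a+b},\qquad \bar m=\frac{bu+ax+abt}{a+b},
$$

$$
S(x,t;u,a,b)=\frac{u_+^3+x_-^3}{6b}+\frac{u_-^3+x_+^3}{6a}-\frac{a+b}{6ab}\left(m_+^3+\bar m_-^3\right). \tag{5}
$$

The right-hand side of (5) is a $C^2$ function of $(x,t,u)$ on all of $\mathbb R^3$.

**Lemma 1.** *The trajectory $\gamma$ is piecewise affine and is the unique optimal trajectory of (3). Its cost is $S(x,t;u,a,b)$.*

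*Proof.* Integrating the velocity bounds forward from $0$ and backward from $t$ gives $L\le z\le U$ for every feasible $z$. The straight path from $u$ to $x$ is feasible, so $L\le U$. Hence $\gamma(s)$ is the point of $[L(s),U(s)]$ nearest to $0$. Thus $\gamma(s)^2\le z(s)^2$ for every feasible $z$, with equality only where $z(s)=\gamma(s)$.

The condition $-bt\le x-u\le at$ gives $L(0)=U(0)=u$ and $L(t)=U(t)=x$, so $\gamma$ has the right endpoints. It is built by maxima and minima from finitely many affine functions of slopes $-b$, $0$ and $a$, so it is continuous and piecewise affine with these slopes. Therefore $\gamma$ is feasible, and it is the unique optimal trajectory.

For the cost, note that $\gamma^2=L_+^2+U_-^2$. The function $L$ falls from $u$ to $m$ with slope $-b$ until time $\frac{u-x+at}{a+b}$, and then rises to $x$ with slope $a$. The function $U$ rises from $u$ to $\bar m$ with slope $a$ until time $\frac{x-u+bt}{a+b}$, and then falls to $x$ with slope $-b$. Hence

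$$
\int_0^t\frac{L_+^2}{2}\,ds=\frac{u_+^3-m_+^3}{6b}+\frac{x_+^3-m_+^3}{6a},\qquad
\int_0^t\frac{U_-^2}{2}\,ds=\frac{u_-^3-\bar m_-^3}{6a}+\frac{x_-^3-\bar m_-^3}{6b}.
$$

The sum is (5). ∎

### 2.2 Separable high-dimensional case

In this section, $P$ is the identity, $v_0=0$, and $K$ is the function

$$
K_0(p)=\max_{v\in C}\langle v,p\rangle=\sum_{i=1}^n\big(a_i(p_i)_++b_i(p_i)_-\big).
$$

We write $\ell(x)=\frac12\|x\|^2$. For $u\in x-tC=\prod_i[x_i-a_it,\,x_i+b_it]$, put

$$
\mathcal S(x,t;u)=\sum_{i=1}^nS(x_i,t;u_i,a_i,b_i),\qquad
\Gamma(s;x,t,u)=\big(\gamma(s;x_i,t,u_i,a_i,b_i)\big)_{i=1}^n .
$$

Apply Lemma 1 in each coordinate. Among the trajectories from $u$ to $x$ in time $t$ with velocity in $C$, the piecewise affine trajectory $\Gamma$ is the only minimizer of $\int_0^t\ell$, and the minimum is $\mathcal S(x,t;u)$. The Lax-Oleinik-type formula is

$$
V_0(x,t)=\min_{u\in x-tC}\{\mathcal S(x,t;u)+\Phi(u)\}. \tag{6}
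$$

The minimum is attained, since a lower semicontinuous function is minimized over a nonempty compact set. Proposition 1 shows that (6) solves the control problem, and Proposition 2 shows that it solves the HJ PDE.

**Proposition 1.** *Let $\Phi\colon\mathbb R^n\to\mathbb R$ be lower semicontinuous, and let $t>0$. In the separable case, the optimal value of (1) is $V_0(x,t)$, and the optimal trajectories are exactly the $\Gamma(\cdot\,;x,t,u)$ with $u$ a minimizer in (6). If $\Phi$ is convex, the optimal trajectory is unique.*

*Proof.* If $z$ is feasible, then $u=z(0)$ lies in $x-tC$, and

$$
\int_0^t\ell(z(s))\,ds+\Phi(u)\ \ge\ \mathcal S(x,t;u)+\Phi(u)\ \ge\ V_0(x,t).
$$

Both inequalities are equalities exactly when $z=\Gamma(\cdot\,;x,t,u)$ and $u$ is a minimizer in (6). If $\Phi$ is convex, the average of two distinct optimal trajectories would be feasible and strictly cheaper, because $\ell$ is strictly convex. ∎

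For $v\in\mathbb R^n$, write

$$
\partial_v\varphi=\frac{\partial\varphi}{\partial t}+\langle v,\nabla_x\varphi\rangle
$$

for the derivative in the space-time direction $(v,1)$. By the definition of $K_0$, the subsolution inequality says that $\partial_v\varphi\le\ell$ for *every* $v\in C$. The supersolution inequality says that $\partial_v\varphi\ge\ell$ for *some* $v\in C$.

**Lemma 2.** *Let $D=\prod_i[\alpha_i,\beta_i]$ with $\alpha_i<\beta_i$, let $x\in\mathbb R^n$ and $t_0<t_1$, and let $Z$ be continuous on the cone*

$$
Q=\{(y,s): t_0\le s\le t_1,\ \ y\in x-(t_1-s)D\}.
$$

*Assume that whenever $Z-\varphi$ has a local minimum at an interior point of $Q$, with $\varphi$ of class $C^1$ near that point, we have $\partial_v\varphi\ge0$ there for some $v\in D$. Then*

$$
Z(x,t_1)\ \ge\ \mu:=\min_{y\in x-(t_1-t_0)D}Z(y,t_0).
$$

*Proof.* The lateral faces of $Q$ are given by the vanishing of the affine functions

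$$
f_i=\beta_i(t_1-s)-(x_i-y_i),\qquad g_i=(x_i-y_i)-\alpha_i(t_1-s).
$$

Let $Q'$ be the subset of $Q$ on which all $f_i$ and $g_i$ are positive. Each point of $Q'$ is interior to $Q$ or has $s=t_0$. On $Q'$, put $B=\sum_i(\log f_i+\log g_i)$. This function is bounded above by a constant $c$, and it tends to $-\infty$ at every point of $Q\setminus Q'$, including the apex $(x,t_1)$. Moreover,

$$
\partial_vB=\sum_{i=1}^n\left(\frac{v_i-\beta_i}{f_i}+\frac{\alpha_i-v_i}{g_i}\right)<0\qquad\text{for every } v\in D .
$$

For $\varepsilon>0$, the function $Z-\varepsilon B$ attains its minimum over $Q'$. By the hypothesis with $\varphi=\varepsilon B$, it cannot do so at an interior point. It therefore does so at $s=t_0$, and $Z-\varepsilon B\ge\mu-\varepsilon c$ on $Q'$. Letting $\varepsilon\to0$ gives $Z\ge\mu$ on $Q'$, and by continuity at the apex. ∎

**Proposition 2.** *Let $\Phi\colon\mathbb R^n\to\mathbb R$ be continuous. In the separable case, $V_0$ is the unique viscosity solution of (2) in $C(\mathbb R^n\times[0,\infty))$.*

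*Proof.* Substituting $u=x-tv$ in (6) writes $V_0$ as the minimum of a jointly continuous function over the fixed compact set $C$. So $V_0$ is continuous, and $V_0(\cdot,0)=\Phi$ because $\mathcal S(x,0;x)=0$. Now fix $(x,t)$ with $t>0$, and let $\Gamma$ be an optimal trajectory for $(x,t)$, as given by Proposition 1.

*Step 1: $V_0$ is a viscosity solution.* Let $v\in C$ and $0<h<t$. Extending an optimal trajectory for $(x-hv,t-h)$ by a segment of velocity $v$ gives

$$
V_0(x,t)-V_0(x-hv,t-h)\le\int_0^h\ell(x-\sigma v)\,d\sigma. \tag{7}
$$

If $v$ is the final velocity of $\Gamma$ and $h$ is small, restricting $\Gamma$ to $[0,t-h]$ gives the reverse inequality.

Suppose $V_0-\varphi$ has a local maximum at $(x,t)$. For small $h$, the difference $\varphi(x,t)-\varphi(x-hv,t-h)$ is at most the left-hand side of (7). Dividing by $h$ and letting $h\to0$ gives $\partial_v\varphi\le\ell$ for every $v\in C$. At a local minimum, the reversed inequalities give $\partial_v\varphi\ge\ell$ for the final velocity $v$ of $\Gamma$.

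*Step 2: every supersolution $W$ satisfies $W(x,t)\ge V_0(x,t)$.* Let $Q$ be the cone of Lemma 2 with $D=C$ and $[t_0,t_1]=[0,t]$, and put $G(y,s)=\mathcal S(x,t-s;y)$. This is the least running cost of going from $y$ to $x$ in time $t-s$, and it is $C^2$ by (5). From an interior point $(y,s)$ of $Q$, one may start with any velocity $v\in C$. So for small $h>0$,

$$
G(y,s)\le\int_0^h\ell(y+\sigma v)\,d\sigma+G(y+hv,s+h).
$$

Hence $\ell+\partial_vG\ge0$ in the interior of $Q$, for every $v\in C$.

Put $Z=W+G$. If $Z-\varphi=W-(\varphi-G)$ has a local minimum at an interior point, then $\partial_v\varphi\ge\ell+\partial_vG\ge0$ there for some $v\in C$. Lemma 2 now gives

$$
W(x,t)=Z(x,t)\ge\min_{u\in x-tC}\{\Phi(u)+\mathcal S(x,t;u)\}=V_0(x,t).
$$

*Step 3: every subsolution $W$ satisfies $W(x,t)\le V_0(x,t)$.* Let $[t_0,t_1]$ be an interval on which $\Gamma$ has constant velocity $v\in C$. The polynomial $F(y,s)=\int_0^s\ell(y-\sigma v)\,d\sigma$ satisfies $\partial_vF=\ell$, since $F(y+hv,s+h)=\int_{-h}^s\ell(y-\sigma v)\,d\sigma$.

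Put $Z=F-W$. If $Z-\varphi$ has a local minimum at a point with $s>0$, then $W-(F-\varphi)$ has a local maximum there. So $\partial_v(F-\varphi)\le\ell$, that is, $\partial_v\varphi\ge0$. Thus Lemma 2 applies with apex $(\Gamma(t_1),t_1)$ and $D=v+[-\eta,\eta]^n$, for every $\eta>0$. As $\eta\to0$, the base of the cone shrinks to $(\Gamma(t_0),t_0)$, and we obtain $Z(\Gamma(t_1),t_1)\ge Z(\Gamma(t_0),t_0)$. Since $\partial_vF=\ell$, this reads

$$
W(\Gamma(t_1),t_1)-W(\Gamma(t_0),t_0)\le\int_{t_0}^{t_1}\ell(\Gamma(s))\,ds .
$$

Summing over the finitely many affine pieces of $\Gamma$ gives

$$
W(x,t)\le\Phi(\Gamma(0))+\int_0^t\ell(\Gamma(s))\,ds=V_0(x,t).
$$

By Steps 2 and 3, every viscosity solution equals $V_0$. ∎

### 2.3 General high-dimensional case

We return to an arbitrary invertible $P$ and an arbitrary $v_0$. With $y=P^T(x-v_0)$, define

$$
V(x,t)=\min_{u\in\prod_i[y_i-a_it,\;y_i+b_it]}\left\{\sum_{i=1}^nS(y_i,t;u_i,a_i,b_i)+\Phi\big((P^T)^{-1}u+v_0\big)\right\}, \tag{8}
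$$

$$
z_u(s)=(P^T)^{-1}\Gamma(s;y,t,u)+v_0 . \tag{9}
$$

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, so that the $Pe_j$ are the columns of $P$. The following is the main result of [2].

**Theorem 1.** *Let $P$ be invertible, $v_0\in\mathbb R^n$, and $a_i,b_i>0$ for all $i$.*

1. *Let $\Phi\colon\mathbb R^n\to\mathbb R$ be lower semicontinuous, $x\in\mathbb R^n$ and $t>0$. Then the minimum in (8) is attained and is the optimal value of (1). The optimal trajectories are exactly the $z_u$ with $u$ a minimizer in (8). If $\Phi$ is convex, the optimal trajectory is unique.*

2. *Let $\Phi\colon\mathbb R^n\to\mathbb R$ be continuous. Let $K\colon\mathbb R^n\to[0,\infty)$ be convex and positively 1-homogeneous, with*
$$
\{p:K(p)\le1\}=\operatorname{co}\{Pe_j/a_j,\ -Pe_j/b_j : 1\le j\le n\},
$$
*where $\operatorname{co}$ denotes the convex hull. Then $V$ is the unique viscosity solution of (2) in $C(\mathbb R^n\times[0,\infty))$.*

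*Proof.* Put $\tilde\Phi(u)=\Phi((P^T)^{-1}u+v_0)$, which inherits lower semicontinuity, continuity or convexity from $\Phi$. Then $V(x,t)=V_0(y,t)$, where $V_0$ is formed with $\tilde\Phi$. The map $z\mapsto P^T(z-v_0)$ is a cost-preserving bijection from the feasible trajectories of (1) onto those of the separable problem with terminal position $y$ and initial cost $\tilde\Phi$. So part 1 follows from Proposition 1.

For part 2, we first show that $K(Pq)=K_0(q)$. Let $E=\operatorname{co}\{e_j/a_j,\,-e_j/b_j:1\le j\le n\}$, a set that contains $0$. The convex function $K_0$ equals $1$ at the listed points, so $E\subseteq\{K_0\le1\}$. Conversely, every $q$ is a combination of these points with nonnegative weights $a_j(q_j)_+$ and $b_j(q_j)_-$, whose sum is $K_0(q)$. So $\{K_0\le1\}\subseteq E$. Thus $K\circ P$ and $K_0$ have the same unit sublevel set $E$. Being nonnegative and positively homogeneous, they are equal.

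The affine substitution $y=P^T(x-v_0)$ preserves $C^1$ test functions and local extrema. It gives $\nabla_x=P\nabla_y$ and $\|x-v_0\|_M=\|y\|$. It therefore maps the viscosity solutions of (2) bijectively onto those of the separable equation with initial data $\tilde\Phi$. Part 2 follows from Proposition 2. ∎

## 3 Consequences for the algorithms

The solvers of [2, Section 3] minimize (6) numerically. Their analysis uses smoothness and strict convexity of the fixed-endpoint cost, and stability of the trajectory with respect to its initial point. These facts are established region by region in [2, Appendices A and C.1]. They also follow directly from Lemma 1.

**Proposition 3.** *Let $a,b,t>0$ and $x\in\mathbb R$. On $[x-at,x+bt]$, the function $u\mapsto S(x,t;u,a,b)$ is $C^2$ and strictly convex. For $u,u'$ in this interval,*

$$
\sup_{s\in[0,t]}|\gamma(s;x,t,u,a,b)-\gamma(s;x,t,u',a,b)|\le|u-u'| .
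$$

*Proof.* Smoothness is read from (5). If $u\ne u'$, the two optimal trajectories differ near $s=0$. Their average is feasible from $(u+u')/2$, and it costs strictly less than the average of their costs. Since $S$ is continuous, it is strictly convex in $u$. Finally, (4) is built by maxima and minima from functions that are $1$-Lipschitz in $u$. ∎

## 4 Conclusion

We have proved the representation theorem of [2] at full strength from a pointwise projection and a minimum principle on cones. The argument needs no case analysis and no growth condition on the initial cost or on the competing viscosity solutions. It does use the special structure of the problem: the fixed-endpoint cost is differentiable, and the optimal trajectories are piecewise affine. It therefore does not replace the general comparison theorems of [1]. It would be interesting to find non-separable problems for which the fixed-endpoint cost is equally explicit.

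## Appendix: Agreement with the piecewise formulas

This appendix is not used in the proofs. It confirms that (4) and (5) are the functions denoted by $\gamma(s;x,t,u,a,b)$ and $V(x,t;u,a,b)$ in [2, Section 2.1].

For $u\ge0$, that paper divides the set $u-bt\le x\le u+at$ into three regions:

- $\Omega_1$, where $t<u/b$ or $x\ge at-au/b$;
- $\Omega_2$, where $t\ge u/b$ and $0\le x<at-au/b$;
- $\Omega_3$, where $t\ge u/b$ and $x<0$.

The inequality $m\ge0$ is equivalent to $x\ge at-au/b$. It holds automatically when $t<u/b$, because then $x\ge u-bt>0$. Also $m\le x$ and $\bar m\ge u\ge0$. So the formulas (5) and $\gamma=L_+-U_-$ reduce to the following expressions, which are those of [2].

| Region | $S$ | $\gamma(s)$ |
|---|---|---|
| $\Omega_1=\{m\ge0\}$ | $\frac{u^3}{6b}+\frac{x^3}{6a}-\left(\frac1{6a}+\frac1{6b}\right)m^3$ | $\max\{u-bs,\ x-a(t-s)\}$ |
| $\Omega_2=\{m<0\le x\}$ | $\frac{u^3}{6b}+\frac{x^3}{6a}$ | $\max\{u-bs,\ 0,\ x-a(t-s)\}$ |
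| $\Omega_3=\{x<0\}$ | $\frac{u^3}{6b}-\frac{x^3}{6b}$ | $(u-bs)_+-(x+b(t-s))_-$ |

For $u<0$, the definitions in [2] use the reflection $(u,x,a,b)\mapsto(-u,-x,b,a)$. This map sends $(L,U)$ to $(-U,-L)$ and $(m,\bar m)$ to $(-\bar m,-m)$. It therefore preserves (5) and changes the sign of (4), as those definitions require.
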